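# On the Balas–Kis criterion for lift-and-project cuts to be intersection cuts: a short proof, with corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Kis characterized the lift-and-project (L&P) cuts that are equivalent to standard intersection cuts (SIC's). We derive their characterization from one observation. Take a disjunction with one inequality per term, and an LP basis whose basic solution violates every term. The solutions of the cut generating linear program (CGLP) that use only the nonbasic constraints form a simplex. One vertex is the intersection cut, and the others are those constraints themselves. This gives necessity, sufficiency and the explicit CGLP basis at once.

With several inequalities per term, sufficiency follows by aggregation. Necessity holds for facets of a full-dimensional disjunctive hull, and for all cuts once certain nonbasic CGLP solutions are admitted. A two-variable example shows that the original necessity statement for such disjunctions is false in general. It also refutes an accompanying claim about dominance, and shows that the assumption on the LP basis, implicit in the original proof, cannot be dropped.

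**Keywords:** integer programming, intersection cuts, lift-and-project cuts, cut generating linear program

## 1 Introduction

Let a mixed integer program have the linear relaxation and feasible set

$$P:=\{x\in\mathbb R^n:\tilde Ax\ge\tilde b\},\qquad P_I:=\{x\in P: x_j\in\mathbb Z,\ j\in N'\},$$

where $\tilde Ax\ge\tilde b$ includes $x\ge0$. We regard the surplus variables $s:=\tilde Ax-\tilde b$ as affine functions of $x$. A *cobasis* is a set $J$ of $n$ row indices such that $\tilde A_J$ is nonsingular. Its basic solution $x^J:=\tilde A_J^{-1}\tilde b_J$ need not be feasible. Since $x=x^J+\tilde A_J^{-1}s_J$, the functions $1$ and $s_j$, $j\in J$, form a basis of the space of affine functions. Two inequalities are *equivalent* if one is a positive multiple of the other.

Let $T$ be finite and nonempty, and put $g_t(x):=d^tx-d_{t0}$ for $t\in T$. The *simple* disjunction $\vee_{t\in T}(g_t\ge0)$ corresponds to the polyhedron

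$$S:=\{x\in\mathbb R^n: g_t(x)\le0,\ t\in T\}.\tag{1}$$

We write $\operatorname{int}S$ for the set where all $g_t$ are negative. The set $S$ is *$P_I$-free* if $\operatorname{int}S$ misses $P_I$, and *lattice-free* if $\operatorname{int}S$ misses every $x$ with $x_j\in\mathbb Z$, $j\in N'$.

An intersection cut [2] from $S$ and $J$ is defined only when $x^J\in\operatorname{int}S$. We then call $J$ *admissible* for $S$. In this case $\delta_t:=-g_t(x^J)>0$, and with $\pi^t:=d^t\tilde A_J^{-1}/\delta_t$ we have

$$g_t=\delta_t(\pi^ts_J-1),\qquad t\in T.\tag{2}$$

The *standard intersection cut* (SIC) from $S$ and $J$, in its disjunctive form [3], is

$$\pi s_J\ge1,\qquad \pi_j:=\max_{t\in T}\pi^t_j,\quad j\in J.\tag{3}$$

As in the proofs of Balas and Kis [4], a negative $\pi_j$ is kept rather than replaced by zero. Negative coefficients do not arise if $S$ is bounded or lattice-free (Proposition 3).

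The *lift-and-project* (L&P) cuts $\alpha x\ge\beta$ from the disjunction come from solutions of a cut generating linear program (CGLP). With $f(x):=\alpha x-\beta$ and $e$ a vector of ones, its constraints are

$$f=u^ts+u_0^tg_t\quad(t\in T),\qquad \sum_{t\in T}(u^te+u_0^t)=1,\qquad u^t,u_0^t\ge0\quad(t\in T).\tag{4}$$

Each identity between affine functions stands for $n+1$ linear equations. The solutions of (4) form a polytope $W$, whose vertices are the basic feasible solutions. A solution is *supported on $J$* if $u_i^t=0$ for all $i\notin J$ and $t\in T$. We call a basic feasible solution *regular* if all $u_0^t$ are positive and it is supported on an admissible cobasis.

For split disjunctions, Balas and Perregaard [5] established a correspondence between L&P cuts and SIC's. Other treatments of the split case are given by Bonami [8] and by Dash, Günlük and Raack [9]. For other disjunctions the correspondence can fail [1, 11]. The main result of Balas and Kis [4] determines when it holds: *an L&P cut from (4) is equivalent to a SIC from $S$ if and only if it is equivalent to the cut of a regular solution.* This combines their Theorems 7, 9 and 11. Admissibility is assumed in their Theorem 7 and used tacitly in the proof of their Theorem 9. Their Theorems 10 and 12 concern terms with several inequalities. Balas and Serra [7] quote these last two theorems and recast the support condition as a rank test.

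The only proof for general disjunctions known to us is the original one. It constructs a CGLP solution from a SIC, and proves it basic by reducing the CGLP to a $|T|\times|T|$ system and showing that system to be nonsingular. The converse takes a perturbation argument and a second computation. We replace all these steps by a description of the face of $W$ supported on $J$, obtained by one comparison of coefficients.

The use of nonbasic coordinates and the formulas for the multipliers come from [4, 5]. For a fixed tableau, Balas and Qualizza [6] also identify optimal solutions of a CGLP in these coordinates with intersection cuts. What we add is the observation that the whole face is a simplex, so that its vertices can be read off.

\*

Section 2 proves the characterization for simple disjunctions in full. Section 3 treats terms with several inequalities. Two assertions of [4] cannot be proved as stated, because they are false: the dominance claim that ends Theorems 11 and 12, and the necessity claim of Theorem 12. Section 3 proves both for facet defining cuts of a full-dimensional disjunctive hull, and gives a necessary and sufficient condition that holds for all cuts. Section 4 contains the counterexamples, and shows that admissibility is needed. We use nothing beyond elementary facts about polytopes.

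## 2 SIC's and L&P cuts from simple disjunctions

**Theorem 1.** *Let $J$ be admissible for $S$. The solutions of (4) supported on $J$ form a face of $W$ which is an $n$-simplex. Of its vertices, $n$ have $u_0^t=0$ for all $t$ and yield the inequalities $s_j\ge0$, $j\in J$. The remaining vertex $w^J$ is given by*

$$\kappa f=\pi s_J-1,\qquad \kappa u_J^t=\pi-\pi^t,\qquad \kappa u_0^t=1/\delta_t\qquad(t\in T),\tag{5}$$

*where $\kappa:=\sum_{t\in T}\big(1/\delta_t+(\pi-\pi^t)e\big)>0$.*

*Proof.* The set is a face, since it is obtained by fixing nonnegative variables at zero. Every affine function can be written uniquely as $f=\theta(\pi s_J-1)+zs_J$ with $\theta\in\mathbb R$ and $z\in\mathbb R^J$. By (2), for multipliers supported on $J$ the identity for term $t$ in (4) reads

$$\theta(\pi s_J-1)+zs_J=u_J^ts_J+u_0^t\delta_t(\pi^ts_J-1).$$

Comparing first the constants and then the coefficients of $s_J$, we see that it holds if and only if

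$$u_0^t=\theta/\delta_t,\qquad u_J^t=z+\theta(\pi-\pi^t).\tag{6}$$

Thus $u_0^t\ge0$ means $\theta\ge0$, and then $\min_tu_j^t=z_j$ by the definition of $\pi_j$. The face is therefore the image of the simplex

$$\{(\theta,z)\ge0:\ \kappa\theta+|T|\,ze=1\}$$

under an injective linear map. The vertices $(0,e_j/|T|)$, where $e_j$ is a unit vector, yield $s_j\ge0$. The vertex $(1/\kappa,0)$ yields (5). $\square$

**Theorem 2** (Balas and Kis). *For every admissible cobasis $J$ there is exactly one regular solution supported on $J$, namely $w^J$, and its cut is equivalent to the SIC from $S$ and $J$. Hence an inequality is equivalent to a SIC from $S$ if and only if it is equivalent to the cut of a regular solution of (4).*

*Proof.* The vertices of $W$ that lie in a face are the vertices of that face. By Theorem 1, the only one supported on $J$ with positive $u_0^t$ is $w^J$. Its cut is (3) divided by $\kappa$. $\square$

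The CGLP basis specified in [4, Theorem 7] can also be read from (6). For each $j\in J$ choose $t(j)$ with $\pi_j^{t(j)}=\pi_j$. Keep the variables $\alpha$, $\beta$, all $u_0^t$, and the $u_j^t$ with $j\in J$, $t\ne t(j)$. There are $(n+1)|T|+1$ of them, as many as there are equations in (4). If the other variables are set to zero, the equations alone force $z=0$ and $\theta=1/\kappa$. This square system has the unique solution $w^J$, so the variables kept form a basis.

The comparison of violations in [4, Theorem 11] is immediate. Suppose that $(\bar\alpha,\bar\beta)$ uniquely minimizes $\alpha\bar x-\beta$ over the CGLP, and that $\bar\alpha x\ge\bar\beta$ is equivalent to no SIC. A solution whose cut is equivalent to a SIC then has $(\alpha,\beta)\ne(\bar\alpha,\bar\beta)$, and so has a strictly larger objective value.

For the most common sets $S$, admissibility need not be checked.

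**Proposition 3.** *Let a solution of (4) with all $u_0^t>0$ be supported on a cobasis $J$. Then $J$ is admissible if and only if $f(x^J)<0$. If $\operatorname{int}S\neq\emptyset$ and $S$ is bounded or lattice-free, then $J$ is admissible and $\pi\ge0$.*

*Proof.* Evaluating (4) at $x^J$ gives $f(x^J)=u_0^tg_t(x^J)$ for all $t$, which proves the first statement.

Under the further hypothesis, no $r$ satisfies $d^tr<0$ for all $t$. Otherwise $\operatorname{int}S$ would contain $\lambda r+[0,1]^n$ for all large $\lambda$. If $f(x^J)\ge0$, then $g_t(x^J)\ge0$ for all $t$, and $y-x^J$ is such an $r$ for any $y\in\operatorname{int}S$. So $J$ is admissible. If $\pi_j<0$, then column $j$ of $\tilde A_J^{-1}$ is such an $r$. So $\pi\ge0$. $\square$

## 3 SIC's and L&P cuts from general disjunctions

We now turn to a disjunction $\vee_{t\in T}(G^t\ge0)$, where $G^t(x):=D^tx-d_0^t$ is a vector of affine functions. The CGLP constraints become

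$$f=u^ts+v^tG^t\quad(t\in T),\qquad\sum_{t\in T}(u^te+v^te)=1,\qquad u^t,v^t\ge0\quad(t\in T).\tag{7}$$

Intersection cuts are taken from the polyhedra

$$S(v):=\{x: v^tG^t(x)\le0,\ t\in T\},\qquad v^t\ge0,\ v^t\ne0\ \text{ for all }t.$$

A basic feasible solution $(f,u,v)$ of (7) is *regular* if all $v^t$ are nonzero and it is supported on a cobasis admissible for $S(v)$. Any solution supported on a cobasis $J$ satisfies

$$f(x^J)=v^tG^t(x^J),\qquad t\in T.\tag{8}$$

For such a solution, therefore, $f(x^J)<0$ holds exactly when all $v^t$ are nonzero and $J$ is admissible for $S(v)$.

Part (a) of the next theorem is Theorem 10 of [4], with admissibility made explicit. Part (b) replaces the necessity claim of Theorem 12.

**Theorem 4.** *(a) If a regular solution $(f,u,v)$ of (7) is supported on the admissible cobasis $J$, then $f\ge0$ is equivalent to the SIC from $S(v)$ and $J$.*

*(b) An inequality is equivalent to a SIC from some $S(v)$ if and only if it is equivalent to the cut of a solution of (7), not necessarily basic, that is supported on a cobasis $J$ and satisfies*

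$$f(x^J)<0,\qquad \min_{t\in T}u_j^t=0\quad(j\in J).\tag{9}$$

*Proof.* Fix $v$, and put $\hat v^t:=v^t/(v^te)$. Let $W(v)$ be the polytope (4) for $g_t:=\hat v^tG^t$, so that (1) is $S(v)$. Replacing each $u_0^t$ by the vector $u_0^t\hat v^t$ defines an injective linear map $\phi_v$ from $W(v)$ into the polytope (7), which leaves $f$ and $u$ unchanged. A solution $(f,u,v)$ of (7) with all $v^t\ne0$ is the image under $\phi_v$ of the point with $u_0^t=v^te$.

(a) The preimage of a vertex under $\phi_v$ is a vertex of $W(v)$. By Theorem 2 it is $w^J$.

(b) Given the SIC from $S(v)$ and $J$, the solution $\phi_v(w^J)$ has the stated properties. Conversely, let $(f,u,v)$ be supported on $J$ and satisfy (9). By (8), all $v^t$ are nonzero and $J$ is admissible for $S(v)$. The preimage of the solution has $z_j=\min_tu_j^t=0$ in (6), so it is $w^J$. $\square$

Let $Q$ be the *disjunctive hull*, that is, the closed convex hull of the points of $P$ that satisfy the disjunction. Every cut from (7) is valid for $Q$. By Theorem 4(b), so is every SIC from a set $S(v)$. The hypothesis of the next result holds for facet defining cuts when $Q$ is full-dimensional. The decomposition used in part (a) is the one in [7, Corollary 4].

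**Proposition 5.** *Let $f\ge0$ be a cut from (7) that is tight at $n$ affinely independent points of $Q$.*

*(a) It is equivalent to a SIC from some $S(v)$ if and only if it is equivalent to the cut of a regular solution of (7).*

*(b) Suppose it cuts off a point $p\in P$. Let $h\ge0$ be a linear inequality valid for $Q$ that dominates it on $P$, meaning that $x\in P$ and $h(x)\ge0$ imply $f(x)\ge0$. Then the two inequalities are equivalent. In particular, if $f\ge0$ is equivalent to no SIC from any $S(v)$, then no such SIC dominates it on $P$.*

*Proof.* Let $Y$ be the set of the $n$ points. Every affine function vanishing on $Y$ is a multiple of $f$.

(a) Sufficiency is Theorem 4(a). For necessity, write the solution given by Theorem 4(b) as a convex combination, with positive weights, of vertices of (7). These vertices are supported on $J$. Their cuts $f_k\ge0$ are valid for $Q$, so each $f_k$ vanishes on $Y$. Hence $f_k=\mu_kf$, and some $\mu_k$ is positive. That vertex has $f_k(x^J)<0$, so it is regular by (8).

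(b) For $y\in Y$ and $0<\varepsilon\le1$, the point $y+\varepsilon(p-y)$ lies in $P$ and has $f<0$, hence $h<0$. Letting $\varepsilon\to0$ gives $h(y)\le0$, and validity gives $h(y)=0$. Thus $h=\mu f$, and $h(p)<0$ gives $\mu>0$. $\square$

## 4 Numerical example

This section shows that the qualifications above cannot simply be removed. Minimize $x_2$ subject to $x_1\in\mathbb Z$ and $s\ge0$, where

$$s_1=x_1,\quad s_2=x_2,\quad s_3=3-x_1,\quad s_4=\frac{6x_1+x_2-9}{18},\quad s_5=\frac{-6x_1+x_2+9}{18}.$$

The LP optimum is $\bar x=(3/2,0)$. Put

$$g_1=x_1+x_2-5,\qquad g_2=-x_1+x_2-2,\qquad g_3=(-x_1+x_2-1)/6.$$

Since $x_2\ge|6x_1-9|$ on $P$, the points of $P$ with $x_1\ge2$ satisfy $g_1\ge0$ and $g_3\ge0$, while those with $x_1\le1$ satisfy $g_2\ge0$. So both of the disjunctions

$$(g_1\ge0)\vee(g_2\ge0),\tag{10}$$

$$(g_1\ge0,\ g_3\ge0)\vee(g_2\ge0)\tag{11}$$

are valid for $P_I$. The set $S$ corresponding to (10) is maximal $P_I$-free, because the points $(2,3)$ and $(1,3)$ of $P_I$ lie in the relative interiors of its two edges.

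After normalization, the identities

$$x_2-2=s_3+g_1=s_1+g_2,\qquad\quad 2x_1+x_2-5=s_1+g_1=\tfrac{54}7s_4+\tfrac47g_2$$

define two CGLP solutions, $\bar w$ and $w'$ respectively. Both cuts are violated by $\bar x$.

**Proposition 6.** *For each of (10) and (11), $\bar w$ is the only basic feasible solution whose cut is equivalent to $x_2\ge2$, and it is the unique minimizer of $f(\bar x)$. For (10), $w'$ is the only basic feasible solution whose cut is equivalent to $2x_1+x_2\ge5$.*

*Proof.* Eliminating $f$ leaves four equations, so a basic feasible solution has at most four positive multipliers. Suppose it yields one of the two cuts. Neither cut is proportional to an $s_i$ or a $g_k$, so each term uses exactly two functions. One of them is some $g_k$, since $\bar x\in P$ is cut off. The other must vanish at the point where $f=g_k=0$. The possibilities are as follows.

| $f$ | $g_k$ | point where $f=g_k=0$ | other functions vanishing there |
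|---|---|---|---|
| $x_2-2$ | $g_1$ | $(3,2)$ | $s_3$ |
| $x_2-2$ | $g_2$ | $(0,2)$ | $s_1$ |
| $x_2-2$ | $g_3$ | $(1,2)$ | none |
| $2x_1+x_2-5$ | $g_1$ | $(0,5)$ | $s_1$ |
| $2x_1+x_2-5$ | $g_2$ | $(1,3)$ | $s_4$ |

Hence the solution has the same positive variables as $\bar w$ or $w'$, respectively. Any solution using only these four variables has $f$ vanishing at the two corresponding points of the table. This determines $f$ and the multipliers up to a common factor, which the normalization fixes. Thus $\bar w$ and $w'$ are each the only point of a face. They are therefore basic, and unique as claimed.

For optimality, write $\bar x=(p^1+p^2)/2$ with $p^1=(4,0)$ and $p^2=(-1,0)$. We have

$$(s;g_1)(p^1)=(4,0,-1,\tfrac56,-\tfrac56;\,-1),\qquad g_3(p^1)=-\tfrac56,$$

$$(s;g_2)(p^2)=(-1,0,4,-\tfrac56,\tfrac56;\,-1).$$

Evaluate the identity for term $t$ at $p^t$. Since the multipliers sum to one,

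$$f(\bar x)=\tfrac12\big(f(p^1)+f(p^2)\big)\ge-\tfrac12 .$$

Equality holds exactly when the first term uses only $s_3,g_1$ and the second only $s_1,g_2$, that is, at $\bar w$. $\square$

Rows 1 and 3 are parallel, so $\bar w$ is supported on no cobasis. We draw three conclusions.

(a) *Admissibility cannot be omitted from Theorems 9 and 10 of [4].* The solution $w'$ is basic, has $u_0^1,u_0^2>0$, and is supported on the cobasis $J=\{1,4\}$ and on no other. But $x^J=(0,9)\notin S$. By Theorem 2 and Proposition 6, its cut is equivalent to no SIC from $S$.

(b) *The dominance claim in Theorems 11 and 12 of [4] is false.* For (10), $\bar w$ satisfies all their hypotheses, including unique optimality. Yet the cobasis $\{4,5\}$ gives $\pi^1=(3,\frac{15}7)$ and $\pi^2=(\frac{15}7,3)$. Its SIC is $3s_4+3s_5\ge1$, or $x_2\ge3$, which dominates $x_2\ge2$. The argument in [4] infers that a unique optimum defines a facet, and this fails here. That the normalization can favor weak cuts was observed by Fischetti, Lodi and Tramontani [10].

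(c) *The necessity claim in Theorem 12 of [4] is false.* For (11), no basic feasible solution supported on a cobasis yields $x_2\ge2$. The theorem would conclude that this cut is equivalent to no SIC from any $S(v)$. However, $g_1+6g_3=2x_2-6$, so $v^1=(1,6)$ and $v^2=1$ give

$$S(v)=\{x: x_2\le3,\ -x_1+x_2\le2\}.$$

The cobasis $\{1,2\}$ is admissible for this set, with $\pi^1=(0,\frac13)$ and $\pi^2=(-\frac12,\frac12)$. Its SIC is exactly $x_2\ge2$. Hence nonbasic solutions must be allowed in Theorem 4(b).

## References

[1] K. Andersen, G. Cornuéjols and Y. Li, Split closure and intersection cuts. *Mathematical Programming, 102*, 2005, 457–493.

[2] E. Balas, Intersection cuts – a new type of cutting planes for integer programming. *Operations Research, 19*, 1971, 19–39.

[3] E. Balas, Disjunctive programming. *Annals of Discrete Mathematics, 5*, 1979, 3–51.

[4] E. Balas and T. Kis, On the relationship between standard intersection cuts, lift-and-project cuts, and generalized intersection cuts. *Mathematical Programming, 160*, 2016, 85–114. Statements and theorem numbers are cited from the manuscript revised 08.10.15.

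[5] E. Balas and M. Perregaard, A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0-1 programming. *Mathematical Programming, 94*, 2003, 221–245.

[6] E. Balas and A. Qualizza, Intersection cuts from multiple rows: a disjunctive programming approach. *EURO Journal on Computational Optimization, 1*, 2013, 3–49.

[7] E. Balas and T. Serra, When lift-and-project cuts are different. *INFORMS Journal on Computing, 32*, 2020, 822–834. Numbering as in arXiv:1809.05794.

[8] P. Bonami, On optimizing over lift-and-project closures. arXiv:1010.5412, 2010.

[9] S. Dash, O. Günlük and C. Raack, A note on the MIR closure and basic relaxations of polyhedra. Preprint, Optimization Online, December 2010.

[10] M. Fischetti, A. Lodi and A. Tramontani, On the separation of disjunctive cuts. *Mathematical Programming, 128*, 2011, 205–230.

[11] T. Kis, Lift-and-project for general two-term disjunctions. *Discrete Optimization, 12*, 2014, 98–114.
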